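# The typical number of stationary points of a high-dimensional random energy landscape in a spherical box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quenched complexity of stationary points, at given values of the potential and of the trace of the Hessian, for an $N\gg1$ dimensional isotropic Gaussian landscape with parabolic confinement $\mu\ge0$ in a spherical box of radius $R\sqrt N$. The covariance is assumed smooth and decaying at infinity. The answer is a variational formula allowing any number of steps of replica symmetry breaking, and we prove it for every $R$ except one threshold value $R_*$. For $\mu<\mu_{cr}$ a typical sample has no stationary points if $R<R_*$ and exponentially many if $R>R_*$. This threshold strictly exceeds the radius $R_{cr}$ at which their mean number starts to grow exponentially. For minima we obtain an upper bound only.

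PACS: 05.40.-a, 75.10.Nr

Counting stationary points is a standard way to describe a rugged landscape. The Kac–Rice formula gives their mean number, whose growth rate is the annealed complexity. The mean may be dominated by rare samples, and the growth rate in a typical sample, the quenched complexity, is much harder to find. In spherical spin glasses it has been approached through second moments [1,2], which can succeed only when the two complexities agree, and through the non-rigorous replica method [3,4].

We consider a particle in the box $B_R=\{|\mathbf x|\le R\sqrt N\}\subset\mathbb R^N$ with energy
$$\mathcal H(\mathbf x)=\frac\mu2\mathbf x^2+V(\mathbf x),\qquad \mathbb E\,V(\mathbf x^1)V(\mathbf x^2)=Nf\Big(\frac{(\mathbf x^1-\mathbf x^2)^2}{2N}\Big),\tag1$$
where $\mu\ge0$ and $V$ is a centred Gaussian field. Throughout, $f(d)=\int e^{-\lambda d}\nu(\mathrm d\lambda)$ for a nonzero measure $\nu$ on $(0,\infty)$ with all moments finite. By Schoenberg's theorem these are exactly the smooth, decaying covariances admissible in every dimension. We write
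$$a=-f',\qquad b=f'',\qquad \mu_{cr}^2=b(0),\qquad R_{cr}^2=a(0)/b(0).$$

Extending [5], Fyodorov, Sommers and Williams [6] computed the annealed complexities of stationary points and of minima of (1). They found the former to be positive exactly in the strip $\mu<\mu_{cr}$, $R>R_{cr}$, where the replica calculation [7] places the zero-temperature glass phase. Annealed results were extended in [8,9] and made rigorous in [10,11]. The closest work on typical samples is by Lacroix-A-Chez-Toine, Le Doussal and Ros [12]. They treat $R=\infty$, including non-gradient forces, by the replica method with a replica-symmetric ansatz.

Our purpose is to prove a formula for the quenched complexity, with no ansatz and no stability assumption (Theorem 1). We then deduce that the phase boundary found in [6] is not that of a typical sample (Theorem 2).

Put $v(\mathbf x)=V(\mathbf x)/N$ and $s(\mathbf x)=N^{-1}\mathrm{Tr}\,\nabla^2\mathcal H(\mathbf x)$. Let $\#(E)$ be the number of zeros of $\mathbf F=\nabla\mathcal H$ in $B_R$ with $(v,s)\in E$, and let
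$$\Phi(s)=\frac1{2\pi}\int_{-2}^2\ln|s+\mu_{cr}\lambda|\sqrt{4-\lambda^2}\,\mathrm d\lambda .$$

The order parameters are step functions on $[0,1)$, equal to $X_j$ on $[\zeta_j,\zeta_{j+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$. Integrals without a differential are over $u\in[0,1)$. Define
$$[X](u)=\int_0^u(X(u)-X(u'))\,\mathrm du',\qquad \mathcal I(X)=\int_0^1\frac{X(u)-X_0}{u^2}\,\mathrm du .$$
Thus $\mathcal I(X)=\sum_{j\ge1}c_j(X_j-X_0)$ with $c_j=\zeta_j^{-1}-\zeta_{j+1}^{-1}$. Summation by parts gives
$$\mathcal I([X])=\int X-X_0,\qquad \mathcal I([X][X'])=\int XX'-\int X\int X'.\tag2$$
For $\tau>0$ and step functions $d,w,A$ set
$$\hat Q=\int d+[d],\quad \hat A=\tau+a(0)-\int A-[A],\quad m=\mu-[w],\quad \theta=\frac{\hat A}{\hat Q},\quad \kappa_0=\frac{\theta_0-\mu^2}{\hat A_0},$$
$$\Psi(d,w,A)=\kappa_0\Big(R^2+\hat Q_0-d_0-\frac{A_0}{\theta_0}\Big)-\ln\theta_0-\frac{2\mu w_0}{\theta_0}+\mathcal I\Big(\ln\theta+\frac{m^2}\theta\Big).\tag3$$
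For real $\beta,\eta$ let $\xi_0=\int(\beta-\lambda\eta)^2\nu(\mathrm d\lambda)$ and
$$2\mathcal P(d,w)=\Psi(d,w,a(d))+\xi_0+\int\Big(2\eta w+\frac{(w-\beta a(d))^2}{b(d)}-\beta^2f(d)\Big).\tag4$$
Let $\Lambda_\tau(\beta,\eta)$ be the infimum of $\mathcal P$ over all partitions, all real $w$, and all positive nonincreasing $d$ with $\theta_0\ge\mu^2$. Finally,
$$\Lambda=\lim_{\tau\downarrow0}\Lambda_\tau,\qquad \Sigma(v,s)=\Phi(s)+\inf_{\beta,\eta}\{\Lambda(\beta,\eta)-\beta v-\eta(s-\mu)\}.\tag5$$
Below, "w.h.p." means with probability tending to one as $N\to\infty$, and $\Sigma^+=\max(\Sigma,0)$.

**Theorem 1.** *Let $\mu\ge0$. The limit $\Lambda$ exists in $[-\infty,\infty)$, and $R_*=\inf\{R:\Lambda(0,0)>-\infty\}$ is finite. If $R<R_*$, then w.h.p. $B_R$ contains no stationary point. If $R>R_*$, then $\Sigma\ge0$ wherever it is finite, and for every Borel set $E$ and every $\epsilon>0$, w.h.p.*
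$$\sup_{\operatorname{int}E}\Sigma^+-\epsilon\le\frac1N\ln(1+\#(E))\le\sup_{\overline E}\Sigma^++\epsilon ,$$
*an empty supremum being zero. In particular, the total quenched complexity is $\Sigma_{tot}=\sup\Sigma$. For $\mu>0$ the function $\Sigma$ is independent of $R$ for large $R$, and the statement extends to $R=\infty$.*

We first compute the volume of approximate stationary points, and then pass to exact ones.

Write $V=\int V_\lambda$ as a superposition of independent fields with covariances $Ne^{-\lambda d}\nu(\mathrm d\lambda)$, and put $Y=-\int\lambda V_\lambda$. The field $\mathrm{Tr}\nabla^2V-Y$ has variance $2b(0)$. On any fixed $B_R$, the Dudley and Borell inequalities give
$$\|\nabla^jV\|+\|\nabla^jY\|\le\mathcal LN^{1-j/2}\quad(j\le3),\qquad |\mathrm{Tr}\nabla^2V-Y|\le\mathcal L\sqrt N.\tag6$$
Here $\mathcal L$ denotes a random constant with bounded moments, which is at most $C$ outside an event of probability $e^{-N}$. We also have the following uniform property.

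**(S)** *W.h.p., for all $\mathbf x\in B_R$, the spectral distribution of $\nabla^2\mathcal H(\mathbf x)$ is within $o(1)$ of the semicircle with centre $s(\mathbf x)$ and radius $2\mu_{cr}$. For every $\delta\ge N^{-1/5}$, at most $C\delta N$ eigenvalues lie in $[-\delta,\delta]$.*

Indeed, $\nabla^2\mathcal H-s$ is a traceless GOE matrix. The trace of a $\delta^{-1}$-Lipschitz function of it deviates from its mean by $\delta N$ with probability at most $2e^{-c\delta^4N^2}$. By (6), a union bound over a net of $e^{CN\ln N}$ points suffices. In particular, $s$ determines the fraction of unstable directions.

Let $\phi_\tau$ be the centred Gaussian density with variance $\tau$ per coordinate.

**Proposition.** *For $\tau,R>0$ let $Z_N=\int_{B_R}\phi_\tau(\mathbf F)e^{\beta V+\eta Y}\mathrm d\mathbf x$. Then $N^{-1}\ln Z_N\to\Lambda_\tau(\beta,\eta)$ in probability. The infimum defining $\Lambda_\tau$ may be restricted to $d\le R^2$.*

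The proof needs some preparation. Brackets $\langle\cdot\rangle$ denote Gibbs averages. For replicas $\mathbf x^l$, with $\mathbf p^l=-\mathbf F(\mathbf x^l)/\tau$, put
$$q_{12}=\frac{\mathbf x^1\cdot\mathbf x^2}N,\quad y_{12}=\frac{\mathbf p^1\cdot\mathbf x^2}N,\quad D_{12}=\frac{\mathbf p^1\cdot\mathbf p^2}N,\quad d_{12}=\frac{(\mathbf x^1-\mathbf x^2)^2}{2N}.$$
For fixed vectors $\mathbf p^l$, the variables $L^l=(\mathbf p^l\cdot\nabla V+\beta_lV+\eta_lY)(\mathbf x^l)$ satisfy
$$\frac{\mathbb EL^1L^2}N=\int e^{-\lambda d_{12}}\big\{\lambda D_{12}+(\beta_1+\lambda\varrho_{12})(\beta_2+\lambda\varrho_{21})\big\}\nu(\mathrm d\lambda),\tag7$$
where $\varrho_{12}=y_{12}-y_{11}-\eta_1$. Accordingly, for $\mathsf S=\begin{pmatrix}-d&\varrho\\ \varrho&D\end{pmatrix}$ we define $\xi(\mathsf S)=aD+b\varrho^2+2\beta a\varrho+\beta^2f$, with $f,a,b$ evaluated at $d$. Its gradient for the trace pairing is
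$$\nabla\xi=\int\lambda e^{-\lambda d}\begin{pmatrix}\lambda D+(\beta+\lambda\varrho)^2&\beta+\lambda\varrho\\ \beta+\lambda\varrho&1\end{pmatrix}\nu(\mathrm d\lambda).$$
Call a path $\mathsf S(u)$ *monotone* if $d,D\ge0$ and its increments are positive semidefinite. Let $\mathcal C$ be the cone of paths whose values and increments are positive semidefinite.

**Lemma 1.** *If $d>d'\ge0$ and $D\ge0$, then for every real $c$*
$$(1,c)\big(\nabla\xi(\mathsf S')-\nabla\xi(\mathsf S)\big)(1,c)^T\ge b(d')\frac{\det(\mathsf S'-\mathsf S)}{d-d'}.\tag8$$
*Consequently $\nabla\xi$ maps monotone paths into $\mathcal C$.*

*Proof.* Put $E=e^{-\lambda(d-d')}$ and $n=\beta+c+\lambda\varrho$. The integrand on the left is $\lambda e^{-\lambda d'}$ times
$$(n+\lambda(\varrho'-\varrho))^2-En^2+\lambda(D'-D)+\lambda(1-E)D.$$
Minimize over $n$ and use $E/(1-E)\le1/(\lambda(d-d'))$. If $d=d'$ along a monotone path, then $\varrho=\varrho'$ and only the first entry of $\nabla\xi$ changes, by $b(D'-D)\ge0$. ∎

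We use Panchenko's synchronization theorem [13]. Let $O_{ll'}$ be a weakly exchangeable Gram array of bounded $2\times2$ blocks with constant diagonal blocks. Suppose that the Ghirlanda–Guerra identities hold for every finite product $C(O)=\prod_i(O^{\circ n}\lambda^i,\lambda^i)$, where $n\ge1$, $\lambda^i\in[-1,1]^2$ and $\circ$ is the entrywise power. Then the off-diagonal blocks are symmetric positive semidefinite and are a nondecreasing function of their trace. By [14], the array has the law of $O(u_{ll'})$, where $O(\cdot)\in\mathcal C$ and $u_{ll'}$ are the overlaps of the Ruelle cascade with uniform overlap distribution.

To apply it, let $O_{12}$ be the overlap matrix of the pair of vectors
$$\varsigma=\big(\mathbf x/(R\sqrt N),\,-\mathbf F/\sqrt{N+\mathbf F^2}\big).$$
Add $h=\sum_iz_ih_i(\varsigma)$, with $z_i\in[0,3]$, to the logarithm of the Gibbs weight. Three of the $h_i$ are $\epsilon_iN^{4/5}$ times the entries of $O_{11}$. The others are independent Gaussian polynomials with covariances $\epsilon_i^2N^{4/5}C(O_{12})$, for all products $C$ with rational $\lambda^i$. The constants $\epsilon_i>0$ decay so fast that
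$$|\mathbb E\langle h_i\rangle|\le2^{-i-2}N^{4/5},\qquad \sum_i\|h_i\|_{C^2}\le\mathcal LN^{9/10}.\tag9$$
Thus $h=o(N)$. As a function of $(\mathbf x,\mathbf F)$, it has gradient $o(\sqrt N)$ and Hessian of norm $o(1)$. It therefore contributes $o(N)$ to each integration by parts below.

Let $\varphi(z)=\mathbb E\ln Z$. Call $z\in[1,2]^{\mathbb N}$ *regular* if, for all $i$ and $|\epsilon|\le1/4$,
$$\varphi(z+\epsilon e_i)+\varphi(z-\epsilon e_i)-2\varphi(z)\le\epsilon^2N^{4/5}\ln N.$$

**Lemma 2.** *Along any sequence of regular points there is a subsequence on which the self-overlaps converge to constants, and the other overlaps converge in law to $\bar{\mathsf S}(u_{ll'})$ for a bounded monotone path $\bar{\mathsf S}$, with $q\ge0$. Also $\mathbb E\langle|\mathbf F|^4\rangle\le CN^2$. The same holds for the system (10) below, with bounded parameters.*

*Proof.* The quantity $\ln\langle e^{c\mathbf F^2}\rangle$, for small $c$, is a difference of two free energies of order $N$. Hence $\mathbb E\langle\mathbf F^2\rangle\le CN$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\ln Z\le CN$. In (10) one first averages over the cascade, which contributes bounded variance [14]. Applying this to both free energies gives the fourth moment bound.

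At a regular point the mean thermal variance of $h_i$ is at most $N^{4/5}\ln N$. Convexity of $\ln Z$ in $z_i$ gives
$$\mathbb E|\langle h_i\rangle-\mathbb E\langle h_i\rangle|\le\epsilon N^{4/5}\ln N+C\sqrt N/\epsilon .$$
With $\epsilon=N^{-1/10}$ we get $\mathbb E\langle|h_i-\mathbb E\langle h_i\rangle|\rangle=o(N^{4/5})$. So $O_{11}$ concentrates, and Gaussian integration by parts in the other $h_i$ gives the Ghirlanda–Guerra identities. Since $\mathbf F^2/N$ concentrates at a finite value, synchronization of $O$ implies that of $q,y,D$. ∎

We turn to the upper bound in the Proposition. The function $\xi$ is not convex, so we use Mourrat's contact point argument [15]. The main difficulty is to build a comparison function whose gradient is a monotone path.

Fix a partition with $k\ge1$, and Ruelle cascade weights $\mathfrak v_\alpha$ with parameters $\zeta_1,\dots,\zeta_k$. Let $t\in[0,1]$, and let $\mathsf H\in\mathcal C$ be a step path with $H^{22}_k\le(1-t)a(0)$. Let $(\mathbf g'_\alpha,\mathbf g_\alpha)$ have independent Gaussian coordinates with covariance $\mathsf H_{\alpha\wedge\alpha'}$. Put
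$$\mathbf F=\sqrt t\,\nabla V+\mathbf g_\alpha+(\mu-[H^{12}]_k)\mathbf x,\qquad \tau'=\tau+(1-t)a(0)-H^{22}_k,\qquad \mathbf p=-\mathbf F/\tau',$$
$$Z=\sum_\alpha\mathfrak v_\alpha\int_{B_R}\phi_{\tau'}(\mathbf F)\,e^{\sqrt t(\beta V+\eta Y)+\mathbf g'_\alpha\cdot\mathbf x-[H^{11}]_k\mathbf x^2/2+h}\,\mathrm d\mathbf x,\tag{10}$$
and $\mathcal F=2N^{-1}\mathbb E\ln Z+2\eta\int H^{12}-t\xi_0$.

Under $\mathbb E\langle\cdot\rangle$, the level $\alpha^1\wedge\alpha^2$ equals $j$ with probability $\zeta_{j+1}-\zeta_j$ [14]. Differentiate $\mathcal F$ using (7). The one-replica terms containing $\mathbf p^2$ cancel against the derivative of $\tau'$, by the heat equation. At regular points the remaining terms give
$$\dot{\mathcal F}=-\dot t\,\mathbb E\langle\xi(\mathsf S_{12})\rangle-\mathbb E\langle\mathrm{Tr}\,\dot{\mathsf H}_{\alpha^1\wedge\alpha^2}\mathsf S_{12}\rangle+o(1).\tag{11}$$

Fix $\epsilon>0$. In the comparison function, $f,a,b$ are evaluated at $d+\epsilon$. For step functions $d,\varrho$ put
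$$w=H^{12}+t(b\varrho+\beta a),\qquad A=H^{22}+ta,$$
$$\mathcal U=\Psi(d,w,A)+\int\big(H^{11}(d+\epsilon)+2\eta w+t(b\varrho^2-\beta^2f)\big).$$
We take $\theta$ as the independent variable in place of $d$, and restrict it to
$$\mu^2\le\theta_0\le\dots\le\theta_k,\qquad\theta_0>0.\tag{12}$$

To see that this is possible, note that $\hat Q_j=\int d(u\vee\zeta_j)$ and $\hat A_j=\tau+a(0)-\int A(u\vee\zeta_j)$. If $d_j\ge\dots\ge d_k>0$, convexity of $a$ gives $\hat A_j\ge\tau+tb_j\hat Q_j$, so
$$\theta_j>tb_j.\tag{13}$$
Now solve $\theta_j\hat Q_j-\hat A_j=0$ for $d_k,d_{k-1},\dots$ in turn. The left side tends to $+\infty$ with $d_j$. It is nonpositive at $d_j=d_{j+1}$, and negative at $d_k=0$ when $j=k$. By (13) its derivative is positive at any root in this range. Hence (12) determines a unique positive nonincreasing $d$, depending smoothly on all parameters. Conversely, at $t=1$, $\mathsf H=0$, every positive nonincreasing $d$ gives a nondecreasing $\theta$, again by (13).

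**Lemma 3.** *At $t=0$ we have $\mathcal F\le\mathcal U+o(1)$, uniformly. For all $t$, $\mathcal F\le C(1+\sqrt{H^{11}_k})$.*

*Proof.* Remove $h$. By continuity assume $\kappa_0>0$, and bound the indicator of $B_R$ by $e^{\kappa_0(NR^2-\mathbf x^2)/2}$. The coordinates now decouple. Put
$$\kappa=\kappa_0+[H^{11}],\qquad \mathsf J=\begin{pmatrix}\kappa&-m\\-m&-\hat A\end{pmatrix},\qquad \Theta=-\det\mathsf J=m^2+\kappa\hat A .$$
The integral over one coordinate is $\Theta_k^{-1/2}\exp(\frac12g^T\mathsf J_k^{-1}g)$, where $g$ is the pair of cascade fields.

The cascade average is given by the recursion $X_{j-1}=\zeta_j^{-1}\ln\mathbb Ee^{\zeta_jX_j}$ [14]. Each step replaces $\mathsf J_j$ by $\mathsf J_j-\zeta_j(\mathsf H_j-\mathsf H_{j-1})=\mathsf J_{j-1}$ and adds $(2\zeta_j)^{-1}\ln(\Theta_j/\Theta_{j-1})$. The Gaussian integrals converge because the determinant stays negative on the segment from $\mathsf J_j$ to $\mathsf J_{j-1}$. Since $\Theta_0=\theta_0$,
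$$\frac2N\mathbb E\ln Z\le\kappa_0R^2-\ln\theta_0+\mathcal I(\ln\Theta)+\hat Q_0H_0^{11}-\frac{2\mu w_0+\kappa_0A_0}{\theta_0}.$$
Now $\ln\Theta\le\ln\theta+m^2/\theta+\kappa\hat Q-1$, with equality at $u=0$. By (2),
$$\mathcal I(\kappa\hat Q)=\kappa_0(\hat Q_0-d_0)-\hat Q_0H_0^{11}+\int H^{11}d .$$
This proves the first claim. For the second, bound $\phi_{\tau'}$, $V$ and $Y$ by their suprema, and do the same calculation for the field $\mathbf g'$ alone, with $\kappa_0=1+\sqrt{H_k^{11}}$. ∎

**Lemma 4.** *Let $t>0$, and let $(\theta,\varrho)$ minimize $\mathcal U$ subject to (12). There is a monotone step path $\mathsf S$ such that, at fixed $(\theta,\varrho)$,*
$$\dot{\mathcal U}=-\dot t\int\xi(\mathsf S)-\int\mathrm{Tr}\,\dot{\mathsf H}\mathsf S.\tag{14}$$

*Proof.* There are multipliers $\pi_j\ge0$, vanishing for the inactive constraints in (12), such that $\mathcal U$ is stationary in $(d,\varrho)$ once $\Psi$ is replaced by
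$$\tilde\Psi=\Psi-\pi_0\ln\theta_0-\sum_{j\ge1}\pi_j\ln(\theta_j/\theta_{j-1}).$$
Take gradients with respect to the pairing $\int XX'$, and define $D=-\partial_A\tilde\Psi$. Let $\mathsf S$ have entries $-(d+\epsilon),\varrho,D$, and write
$$\tilde{\mathsf H}=\mathsf H+t\nabla\xi(\mathsf S)=\begin{pmatrix}K&w\\w&A\end{pmatrix}.$$
Stationarity reads $\partial_w\tilde\Psi=-2(\varrho+\eta)$ and $\partial_d\tilde\Psi=-K$. The chain rule now gives (14). It remains to prove monotonicity.

First vary $d_0$ at rate $\mu^2/\zeta_1$ and $A_0$ at rate $-\theta_0^2/\zeta_1$. This fixes $\kappa_0$ to first order, changes $\theta_0$ at rate $\kappa_0\theta_0^2$, and fixes the other $\theta_j$. Differentiating (3) and using $\pi_0\kappa_0=0$, we obtain
$$\theta_0^2D_0-\mu^2K_0=\kappa_0^2A_0+2\mu\kappa_0w_0+\pi_1\kappa_0\theta_0.$$
Therefore
$$\theta_0^2D_0\ge(\mu,\kappa_0)\tilde{\mathsf H}_0(\mu,\kappa_0)^T\ge\mu^2tb_0D_0 .$$
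By (12) and (13), $\theta_0^2>\mu^2tb_0$. Hence $D_0\ge0$.

Next put $\kappa=\kappa_0+[K]$, $\omega_0=1$ and $\omega_j=1+(\pi_{j+1}-\pi_j)/c_j$, with $\pi_{k+1}=0$. Differentiate $\tilde\Psi$ in $[d]_j,[w]_j,[A]_j$ at fixed $\int d,\int w,\int A$. By (2),
$$m^2+\kappa\hat A=\omega\theta,\qquad[\varrho]=\frac m\theta-\frac\mu{\theta_0},\qquad[D]=\frac\kappa\theta-\frac{\kappa_0}{\theta_0}.$$
Define $\mathsf J$ as in Lemma 3 with this $\kappa$, and write $\Delta X=X_j-X_{j-1}$. Then
$$\det\mathsf J=-\omega\theta,\qquad\zeta_j\Delta\tilde{\mathsf H}=\Delta\mathsf J,\qquad\zeta_j\Delta\mathsf S=\Delta(\operatorname{adj}\mathsf J/\theta).$$
Expanding the $2\times2$ determinants gives
$$\det\Delta\mathsf S-\frac{\det\Delta\tilde{\mathsf H}}{\theta_{j-1}\theta_j}=\frac1{\zeta_j^2}\Big(\frac1{\theta_{j-1}}-\frac1{\theta_j}\Big)(\omega_j-\omega_{j-1})\ge0.\tag{15}$$
The sign holds because $\theta_j>\theta_{j-1}$ forces $\pi_j=0$, and so $\omega_j\ge1\ge\omega_{j-1}$.

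Put $\delta=d_{j-1}-d_j$. Monotonicity of $\theta$ gives $0\le\Delta A\le\theta_{j-1}\delta$. Assume inductively that $D_{j-1}\ge0$.

If $\delta>0$, then $\Delta A>0$ and $\det\Delta\tilde{\mathsf H}=\Delta A\,\min_c(1,c)\Delta\tilde{\mathsf H}(1,c)^T$. Since $\Delta\mathsf H\succeq0$, (8) and (15) give
$$\det\Delta\mathsf S\ge\frac{\Delta A}{\theta_{j-1}\delta}\,\frac{tb_j}{\theta_j}\,\det\Delta\mathsf S.$$
The prefactor is less than one. So $\det\Delta\mathsf S\ge0$, and $\Delta\mathsf S\succeq0$.

If $\delta=0$, then $\Delta A=0$, $\Delta H^{12}=0$ and $\theta_j=\theta_{j-1}$. Thus $\theta_j\Delta\varrho=-tb_j\Delta\varrho$ and $\theta_j\Delta D=\Delta H^{11}+tb_j\Delta D$. By (13), $\Delta\varrho=0$ and $\Delta D\ge0$.

In both cases $D_j\ge0$, which completes the induction. ∎

*Proof of the Proposition, upper bound.* Maximize
$$\mathcal F-\mathcal U-\epsilon t-2N^{-1/5}\sum_i(z_i-3/2)^2\tag{16}$$
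over $t,\mathsf H,z,\theta$ and $\sqrt t\varrho$. In (3) we have $\kappa_0d_0\le1/\zeta_1$, $\kappa_0A_0/\theta_0\le a(0)/\tau$ and $\mathcal I(m^2/\theta)\ge-1/\zeta_1$. Also $\mu/\theta_0$ is bounded and $|H^{12}|\le C\sqrt{H_k^{11}}$. Hence
$$\mathcal U\ge c\Big(H_k^{11}+\theta_0+\ln\frac{\theta_k}{\theta_0}+t\int b\varrho^2\Big)-\ln\theta_0-C.$$
By Lemma 3 the maximum is attained, in a compact set independent of $N$. By (9), $|z_i-3/2|\le1/8$ there, and maximality makes $z$ regular.

Suppose that $t>0$ at the maximum for infinitely many $N$. Pass to a subsequence on which Lemma 2 gives a path $\bar{\mathsf S}$, and on which the bounded paths of Lemma 4 converge to $\mathsf S$. Let $\mathsf S'$ be the average of $\bar{\mathsf S}$ over each cell of the partition. By Lemma 1,
$$\mathsf B=\int_0^1\nabla\xi(\mathsf S+r(\mathsf S'-\mathsf S))\,\mathrm dr$$
belongs to $\mathcal C$, and $B^{22}\le a(0)$. So the direction $(\dot t,\dot{\mathsf H})=(-1,\mathsf B)$ is feasible.

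We need two inequalities. On each cell, $\xi(\bar{\mathsf S})-\xi(\mathsf S')=\mathrm{Tr}\,\mathsf B'(\bar{\mathsf S}-\mathsf S')$, where $\mathsf B'$ is nondecreasing by Lemma 1. Chebyshev's association inequality then gives $\int\xi(\bar{\mathsf S})\ge\int\xi(\mathsf S')$.

Next, the event $\alpha^1\wedge\alpha^2\ge j$ has probability $1-\zeta_j$, and $\mathrm{Tr}(\mathsf B_j-\mathsf B_{j-1})\bar{\mathsf S}(u)$ is nondecreasing in $u$. Its integral over that event is therefore at most its integral over $[\zeta_j,1)$. Summing over $j$,
$$\limsup\mathbb E\langle\mathrm{Tr}\,\mathsf B_{\alpha^1\wedge\alpha^2}\mathsf S_{12}\rangle\le\int\mathrm{Tr}\,\mathsf B\mathsf S'.$$

By (11) and (14), the derivative of (16) in the chosen direction is at least
$$\int\big(\xi(\mathsf S')-\xi(\mathsf S)-\mathrm{Tr}\,\mathsf B(\mathsf S'-\mathsf S)\big)+\epsilon-o(1)=\epsilon-o(1).$$
This contradicts maximality. So the maximum is at $t=0$, where it is at most $o(1)$ by Lemma 3. Evaluate (16) at $t=1$, $\mathsf H=0$, and let $\epsilon\to0$. This gives $\limsup N^{-1}\mathbb E\ln Z_N\le\mathcal P(d,w)$ for every admissible pair. ∎

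*Proof of the Proposition, lower bound.* We adapt the cavity scheme of [16]. Perturb the original system as above, with one more term $h_0=\epsilon_0N^{-1/5}(\beta V+\eta Y)$. The proof of Lemma 2 then also makes $(\beta V+\eta Y)/N$ concentrate. Let $Z'_N$ be the integral of the Gibbs weight over the slice $x_N=0$.

By (6), the logarithm of the weight has gradient at most $\mathcal L\sqrt N$ and Hessian at most $\mathcal L$. Compare a point $(\mathbf x',0)$ with the two points $((1-r^2/NR^2)^{1/2}\mathbf x',\pm r)$ of $B_R$. The terms linear in $r$ cancel, so the slices at heights $\pm r$ have average weight at least $e^{-\mathcal Lr^2}Z'_N$. Integrating against $\phi_\epsilon(r)$ over $|r|\le\epsilon^{1/4}$ gives
$$\mathbb E\ln Z_N-\mathbb E\ln Z_N'\ge-\mathbb E\ln\langle\phi_\epsilon(x_N)\rangle-o_\epsilon(1).\tag{17}$$

Next couple the dimensions by writing $V(\mathbf x)=\sqrt N\,\mathcal V(\mathbf x/\sqrt N)$, with one field $\mathcal V$, and likewise for $Y$. Passing from $Z_N$ to $Z'_{N+1}$ has three effects. The volume element gains the factor $(1+1/N)^{N/2}$. The logarithm of the weight gains $(\beta V+\eta Y+\mu\,\mathbf p\cdot\mathbf x)/2N+o(1)$. There is also a new factor $\phi_\tau(G)$, where $G=\partial_{N+1}\mathcal V$ is an independent field with covariance $a(d_{12})$.

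The perturbation changes by $O(\mathcal LN^{-1/10}(1+G^2))$, plus a term linear in new, independent Gaussian coefficients. Apply Jensen's inequality under the measure tilted by $\phi_\tau(G)$. The linear term has mean zero, the tilt decreases $\langle G^2\rangle$, and concentrated quantities keep their limits. Hence
$$\mathbb E\ln Z'_{N+1}-\mathbb E\ln Z_N\ge\frac12+\mathbb E\ln\langle\phi_\tau(G)\rangle+\frac{\mathbb E\langle\beta V+\eta Y+\mu\,\mathbf p\cdot\mathbf x\rangle}{2N}-o(1)\tag{18}$$
at regular points. At all $z$ the left side is at least $-C$.

Let $I_N(z)$ be the sum of the left sides of (17) and (18). It is bounded below and telescopes in $N$. Choose the $z_i$ independently and uniformly in $[1,2]$. By (9) and the Hardy–Littlewood maximal inequality for $\partial_i^2\varphi$, the point $z$ is regular with probability $1-O(1/\ln N)$. There is therefore a sequence of regular points along which
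$$\limsup I_N\le\liminf_{N\to\infty}N^{-1}\mathbb E\ln Z_N.$$

Apply Lemma 2 to this sequence. Write $q,y,d,\varrho$ for the right-continuous limiting paths and $q_*,y_*$ for the self-overlaps. Put $A=a(d)$ and $w=b(d)\varrho+\beta a(d)$. We have $d=q_*-q\le R^2$.

Also $\inf d>0$. Indeed, any ball of radius $\delta\sqrt N$ centred in $B_R$ lies within $O(\delta\sqrt N)$ of a ball of twice that radius contained in $B_R$. By the gradient bound, its Gibbs mass is at most $2^{-N}e^{C\delta N}$.

The logarithmic averages in (17) and (18) are continuous functionals of the law of the overlap array [14]. For step paths they follow from the Gaussian recursion of Lemma 3. Passing to the limit,
$$-2\,\mathbb E\ln\langle\phi_\tau(G)\rangle\to\ln(2\pi\hat A_0)+A_0/\hat A_0-\mathcal I(\ln\hat A).$$
By rotation invariance, $x_N$ may be replaced by an independent Gaussian field with covariance $q_{12}$. So the same formula holds for $\phi_\epsilon(x_N)$, with $q$ and $\hat Q+\epsilon$ in place of $A$ and $\hat A$. Let $\epsilon\to0$, and evaluate $\mathbb E\langle\beta V+\eta Y\rangle$ by (7). We obtain
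$$2\liminf I_N\ge1-\ln\theta_0+\mathcal I(\ln\theta)+\frac{q_0}{\hat Q_0}-\frac{A_0}{\hat A_0}+\mu y_*+\xi_0-\int(\beta^2f+\beta a\varrho-\eta w).\tag{19}$$

Two identities turn the right side into $2\mathcal P$. For the first, we use the algebra of hierarchical matrices [17]. For paths $X,X'$ with diagonal values $X_*,X'_*$, put
$$\Pi(X,X')(u)=\int_0^uXX'+uX(u)X'(u)+X(u)\int_u^1X'+X'(u)\int_u^1X.$$
Their product $X\star X'$ has path $X_*X'+X'_*X-\Pi(X,X')$ and diagonal $X_*X'_*-\int XX'$. With $\hat X=X_*-\int X-[X]$, one has
$$\widehat{X\star X'}=\hat X\hat X',\qquad(X\star X')_0=\hat X_0X'_0+X_0\hat X'_0,\qquad X_*=\hat X_0+X_0-\mathcal I(\hat X).\tag{20}$$
Set $A_*=\tau+a(0)$ and $w_*=\mu+\int w$, so that $\hat w=m$ and $\hat q=\hat Q$.

Multiply the identity $\mathbf x^2\cdot\mathbf F(\mathbf x^1)/N=-\tau y_{12}$ by a continuous test function $\psi(q_{12})$ and integrate by parts using (7):
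$$\mathbb E\langle\psi(q_{12})(\tau y_{12}+\mu q_{12}+T_1+T_2-2T_3)\rangle\to0,$$
where $T_l=a(d_{1l})y_{l2}-w_{1l}(q_{12}-q_{2l})$. In the cascade, $2\,\mathbb E[X(u_{13})X'(u_{23})\mid u_{12}=u]=\Pi(X,X')(u)$. Hence $\int\psi(q)(A\star y+w\star q)=0$.

By monotonicity, $y$ and $w$ are constant wherever $q$ is, and then so is $A\star y+w\star q$. This path therefore vanishes. The same calculation for $\mathbf x^1\cdot\mathbf F(\mathbf x^1)$ shows that its diagonal vanishes. By (20),
$$\hat y=-m/\theta,\qquad \hat A_0y_0=\mu A_0/\theta_0-\mu q_0-w_0\hat Q_0.$$
Computing the diagonal of $w\star y$ in two ways now gives
$$\mu y_*-\int w(\varrho+\eta)=-\frac{\mu^2}{\theta_0}-\frac{\mu^2}{\hat A_0}\Big(q_0-\frac{A_0}{\theta_0}\Big)-\frac{2\mu w_0}{\theta_0}+\mathcal I\Big(\frac{m^2}\theta\Big).\tag{21}$$

The second identity comes from stationarity. Translating $(V,Y)$ in direction $i$ does not change $\mathbb E\langle x_i\rangle$. Differentiate, sum over $i$, and apply the divergence theorem. If $\mathcal G$ is the Gibbs density and $\mathbf n$ the outer normal,
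$$1-\frac{\mu^2}{\theta_0}=1+\mu\hat y_0=\lim\frac1N\mathbb E\oint_{\partial B_R}(\mathbf x-\langle\mathbf x\rangle)\cdot\mathbf n\,\mathcal G\ \ge0.$$
By the gradient bound, the boundary integral is at most $\mathcal LN$ times the Gibbs mass of a boundary layer of width $N^{-1/2}$. So the limit vanishes if $q_*<R^2$. Thus $\theta_0\ge\mu^2$ and $\kappa_0q_0=\kappa_0(R^2-d_0)$.

Substituting this and (21) into (19) gives $\liminf I_N\ge\mathcal P(d,w)$.

It remains to approximate by step functions. Replace $d$ by $(1-\epsilon)d$, which makes $\theta_0>\mu^2$. Then freeze the paths on a short interval $[0,\zeta_1]$, and approximate them uniformly by steps. The functional converges, because $\mathcal I([X])<\infty$ for bounded nondecreasing $X$ provides domination. This proves the lower bound, using only $d\le R^2$. Convergence in probability follows from $\operatorname{Var}\ln Z_N\le CN$. ∎

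To pass from volumes to counts we must produce exact zeros near approximate ones. The Hessian at a saddle is almost singular, so Newton's method does not apply directly. We reveal small independent pieces of $V$ one at a time, and keep the points at which each piece is favourable. The selection rests on the familiar combination of a second moment with concentration [18].

**Lemma 5.** *Let $\mathbf z_x$, $x\in X$, be jointly Gaussian vectors, each standard, with cross-covariances of norm at most $\rho$. Let the sets $K_x$ have Gaussian measure at least $e^{-T^2}$, and suppose $M=|X|e^{-T^2}\to\infty$.*

*(a) If $\rho T^2\to0$, then w.h.p. $\mathbf z_x\in K_x$ for at least $M/2$ indices.*

*(b) If $\rho T^2\to\infty$, then with probability at least $1-e^{-\rho T^2}$, at least $M/2$ of the $\mathbf z_x$ are within distance $4\sqrt\rho\,T$ of $K_x$.*

*Proof.* Shrink each $K_x$ to measure $e^{-T^2}$. By Gaussian hypercontractivity, two of the events occur together with probability at most $e^{-2T^2/(1+\rho)}$. The number of successes thus has mean $M$ and second moment at most $M+M^2e^{2\rho T^2}$. Chebyshev's inequality gives (a).

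For (b), the Paley–Zygmund inequality gives $M/2$ successes with probability at least $e^{-2\rho T^2}/5$. Each $\mathbf z_x$ is a contraction of one underlying standard Gaussian vector, so Gaussian isoperimetry completes the proof. ∎

**Lemma 6.** *Fix $c,\ell>0$ and a set $E$, and let $\epsilon_N\to0$. Suppose that w.h.p. $B_R$ contains $e^{cN}$ points, mutually $\ell\sqrt N$ apart, with $|\mathbf F|\le\epsilon_N\sqrt N$ and $(v,s)\in E$. Then w.h.p. $B_{R+o(1)}$ contains $e^{(c-o(1))N}$ stationary points with $(v,s)$ within $o(1)$ of $E$.*

*Proof.* We may assume $\epsilon_N\ge1/\ln N$. Move the origin to distance $3R\sqrt N$ from the centre of the box, and put $r=\mathbf x^2/N$. Choose $I=[\lambda_0,\lambda_1]\subset(0,\infty)$ with $\nu(I)>0$, and let $\chi(r)=\int_Ie^{-\lambda r/2}\nu(\mathrm d\lambda)$. Let $W_n$ be a Gaussian field with covariance $N\chi(r)\chi(r')(\mathbf x\cdot\mathbf x'/N)^n$. Expanding the exponential in $f$ shows that $V$ contains $\sum_n(\lambda_0^n/(\nu(I)n!))^{1/2}W_n$ as an independent summand.

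If two points make an angle with cosine in $[0,\bar q]$, the canonical correlations between the derivatives of order at most two of $W_n$ at these points are at most $\rho_n=n^2\bar q^{\,n-4}$. Indeed, those derivatives involve only tensors with the direction of the point in all but at most two slots, and there are at most $n^2$ choices of the exceptional slots.

Fix $n$ large. Losing a constant factor, keep only the points in a shell $r_0\le r\le r_0(1+1/n)$. Their mutual cosines lie in $[0,\bar q]$, with $\bar q<1$ independent of $n$. On this shell, the covariance of $\nabla W_n$ has spectrum in $[\Gamma,Cn\Gamma]$ for some $\Gamma=\Gamma(n,r_0)>0$.

Put $\sigma_j=2^{-j}\sqrt{\epsilon_N}$, $\sigma=e^{-\ln^4N}$ and $n'=\lceil\ln^2N\rceil$. Let $J$ be the first index with $\sigma_J\le\sigma^2$. Decompose $V$ into independent fields,
$$V=V^0+\sum_{j<J}\sigma_jW^j+\sigma W^*,$$
where the $W^j$ are copies of $W_n$, and $W^*$ is a copy of $W_{n'}+W_{n'+1}+W_{n'+2}$. Let $\mathbf F_j$ be the gradient of the energy before $W^j$ is added, and put $\gamma_j=\max(\sigma_j,N^{-1/2})^{1/10}$.

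Restoring the reduced amplitudes in $V^0$ changes it by $O(\sigma_0^2)$ in the norms (6) and produces a copy of $V$. The hypothesis therefore supplies a starting set, independent of the $W^j$ and of $W^*$, on which
$$|\mathbf F_j|\le\sigma_j\gamma_j\sqrt N\tag{22}$$
holds with $j=0$.

Suppose that (22) holds at stage $j$. At each retained point let $\mathsf M=\nabla\mathbf F_j$. Let $P$ project on its eigenvalues in $[-\gamma_j^3,\gamma_j^3]$, and let $\mathsf M^+$ be its inverse on the complement, extended by zero. The unrevealed fields change the Hessian by less than $\gamma_j^3$. So (S) gives $\operatorname{rank}P\le C\gamma_j^3N$, w.h.p. at all stages and points. We stop the procedure if this fails.

Condition on the revealed fields. The event
$$|P(\mathbf F_j/\sigma_j+\nabla W^j)|\le\gamma_j\sqrt N/16$$
is a shift of a symmetric event of probability at least $1/2$. In standard Gaussian coordinates the shift has squared length at most $T_j^2=\gamma_j^2N/\Gamma$, so the event has probability at least $e^{-T_j^2}$. Since $n\rho_n$ is small, Lemma 5(b) leaves a fraction $e^{-T_j^2}/2$ of the points with $|P\mathbf F_{j+1}|\le\sigma_j\gamma_j\sqrt N/8$.

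Move each of these by $-\mathsf M^+\mathbf F_{j+1}$, a vector of length at most $C\sigma_j\gamma_j^{-3}\sqrt N$. The new residual is at most
$$(\sigma_j\gamma_j/8+C\sigma_j^2\gamma_j^{-6})\sqrt N\le\sigma_{j+1}\gamma_{j+1}\sqrt N.$$
This proves (22) at the next stage. Over all $J=O(\ln^4N)$ stages, $\sum T_j^2=o(N)$, the displacement is $o(\sqrt N)$, and the failure probability is $o(1)$.

For the last stage, let $\mathcal O(\cdot)$ allow factors $e^{C\ln^2N}$. The pair $(\mathbf g,\mathsf G)=(\nabla W^*,\nabla^2W^*)(\mathbf x)$ has covariance and inverse covariance $\mathcal O(1)$. To see this, separate radial from transverse derivatives. The purely transverse Hessian contains an independent GOE matrix, and the radial derivatives are controlled by the nonzero Wronskians of consecutive powers.

Regress this pair on $P\mathbf g$, and call the independent remainder $(\mathbf g^\circ,\mathsf G^\circ)$. Then $P\mathbf g^\circ=0$. Put
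$$\mathbf y=-\sigma\mathsf M^+\mathbf g^\circ,\qquad \mathbf r=\mathbf F_J(\mathbf x+\mathbf y)+\sigma\mathbf g^\circ+\sigma\mathsf G^\circ\mathbf y.$$
Given $\mathbf g^\circ$, the matrix $\mathsf G^\circ$ contains an independent GOE summand of size $1/\mathcal O(1)$. By [19], for any fixed symmetric $\mathsf A$ and $t\ge1$, the probability that $\|(\mathsf A+\mathrm{GOE})^{-1}\|\ge tN$ is at most $C/t$. So with probability at least $1/2$,
$$|\mathbf g^\circ|+\|\mathsf G^\circ\|=\mathcal O(1),\qquad |\mathbf r|=\mathcal O(\sigma^2),\qquad \|(\nabla\mathbf F_J(\mathbf x+\mathbf y)+\sigma\mathsf G^\circ)^{-1}\|=\mathcal O(1/\sigma).$$
Given any such remainder, $|\sigma P\mathbf g+P\mathbf r|\le\sigma^3$ has probability at least $\sigma^{3\operatorname{rank}P}$. The combined event depends only on $(\mathbf g,\mathsf G)$ and has probability at least $e^{-N^{9/10}}$. Since $N\rho_{n'}\to0$, Lemma 5(a) shows that it occurs at $e^{(c-o(1))N}$ points.

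At such a point, $\mathbf F(\mathbf x+\mathbf y)=\mathcal O(\sigma^2)$ and $P\mathbf F(\mathbf x+\mathbf y)=\mathcal O(\sigma^3)$. One more step $-\mathsf M^+\mathbf F$ makes the whole residual $\mathcal O(\sigma^3)$. The Hessian there differs by $\mathcal O(\sigma^2)$ from the matrix inverted above, so its inverse is $\mathcal O(1/\sigma)$. The Newton–Kantorovich theorem gives an exact zero nearby. These zeros are distinct because the starting points were separated. ∎

*Proof of Theorem 1.* We begin with a resampling step, in the spirit of [20]. Write $V=\sqrt{1-\epsilon}\,V'+\sqrt\epsilon\,V''$ with independent copies $V',V''$, and put $\tau=(\epsilon a(0)+\epsilon^2)/(1-\sqrt\epsilon)$. By (6), for $0\le\tau'\le\epsilon^2$,
$$\phi_{\tau'+\epsilon a(0)}(\sqrt{1-\epsilon}\,\nabla V'+\mu\mathbf x)\le e^{C\sqrt\epsilon N}\phi_\tau(\mathbf F').$$
For $\tau'>0$ the left side is $\mathbb E[\phi_{\tau'}(\mathbf F)\mid V']$. Markov's inequality and the Proposition give $\Lambda_{\tau'}\le\Lambda_\tau+C\sqrt\epsilon$, so $\Lambda$ exists.

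For $\tau'=0$ the left side is the conditional density of $\mathbf F$ at zero. Apply the Kac–Rice formula, given $V'$, to the zeros at which $V''$ obeys the bounds (6). There, by (S) and Weyl's inequality, the absolute determinant is at most $e^{N\Phi(s')+No_\epsilon(1)}$. Hence w.h.p.
$$\#(E)\le e^{No_\epsilon(1)}\int_{B_R}\phi_\tau(\mathbf F')e^{N\Phi(s')}\,\mathbf 1\{\operatorname{dist}((v',s'),E)\le C\sqrt\epsilon\}\,\mathrm d\mathbf x.\tag{23}$$

By (6), finiteness of $\Lambda$ does not depend on $(\beta,\eta)$. By (3), $\Lambda$ is nondecreasing and concave in $R^2$. For $R<R_*$, (23) shows that there are no stationary points.

Let $R>R_*$. The function $\Lambda$ is convex in $(\beta,\eta)$ by the Proposition. The function $\Lambda-\xi_0/2$ is concave by (4), because $a^2\le bf$. Hence $\Lambda$ is differentiable. Let $\tau=\tau_N\to0$ sufficiently slowly. By the Gärtner–Ellis theorem, applied along almost surely convergent subsequences, the image of $\phi_\tau(\mathbf F)\mathrm d\mathbf x$ under $(v,s)$ obeys the upper and lower large deviation bounds with exponent $\Sigma-\Phi$. With (23), this proves the upper bound of the theorem.

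Now consider a ball of radius $\tau^{1/3}\sqrt N$ about $\mathbf x$, and put $\mathsf M=\nabla^2\mathcal H(\mathbf x)$. Linearizing $\mathbf F$ in it makes an error $O(\tau^{2/3}\sqrt N)=o(\sqrt{\tau N})$. Gaussian integration with the extra factor $e^{-\mathbf y^2/(2\tau^{1/2})}$ or $e^{-\mathbf y^2/(2\tau^{3/4})}$ gives
$$\frac{e^{-o(N)}}{\det(\mathsf M^2+\tau^{1/4})^{1/2}}\le\int_{|\mathbf y|\le\tau^{1/3}\sqrt N}\phi_\tau(\mathbf F(\mathbf x+\mathbf y))\,\mathrm d\mathbf y\le\frac{e^{o(N)}}{\det(\mathsf M^2+\tau^{1/2})^{1/2}}.\tag{24}$$
The upper bound always holds, and the lower one holds if $|\mathbf F(\mathbf x)|=o(\sqrt{\tau N})$. By (S), both sides equal $e^{-N\Phi(s)+o(N)}$.

Fix $(v,s)$ with $\Sigma(v,s)$ finite. Let $\mathcal X$ be the set of points of $B_R$ with values close to $(v,s)$ and with $|\mathbf F|\le\tau^{2/5}\sqrt N$. Points violating the last condition have superexponentially small weight, so $\mathcal X$ is nonempty w.h.p. The lower bound in (24), used with a slower sequence $\tau_N$, gives $\Sigma(v,s)\ge0$ at every larger radius. Upper semicontinuity in $R$ gives $\Sigma(v,s)\ge0$ at $R$ itself.

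By the upper bound in (24), covering $\mathcal X$ takes at least $e^{N(\Sigma(v,s)-o(1))}$ balls of radius $\tau^{1/3}\sqrt N$ centred in $\mathcal X$. We transfer this to a fixed radius.

Let $\ell\ge\tau^{1/3}$ be small. If $\mathbf x,\mathbf x+\mathbf y\in\mathcal X$ and $|\mathbf y|\le\ell\sqrt N$, then $|\mathsf M\mathbf y|\le C\ell^{6/5}\sqrt N$. By (S), $\mathbf y$ lies within $C\ell^{11/10}\sqrt N$ of a subspace of dimension at most $C\ell^{1/10}N$. Halving the radius thus multiplies the covering number by at most $e^{C\ell^{1/10}N}$. Summing over dyadic scales, $\mathcal X$ contains $e^{N(\Sigma(v,s)-C\ell^{1/10}-o(1))}$ points that are $\ell\sqrt N$ apart, for each small fixed $\ell$.

If $\Sigma(v,s)>0$, Lemma 6 turns these into stationary points. To keep them inside $B_R$, start from a slightly smaller radius and a nearby $(v,s)$. This loses arbitrarily little, because $R>R_*$ and $\Sigma-\Phi$ is jointly concave in $(R^2,v,s)$. The lower bound follows.

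Let $\mu>0$. Stationarity and Borell's inequality give $|\nabla V(\mathbf x)|^2\le CN\ln(2+|\mathbf x|/\sqrt N)$ everywhere, w.h.p. So for some $R_1$ we have $|\mathbf F|\ge\sqrt N$ outside $B_{R_1/2}$, and the global minimum lies inside. By (24), $R_*<R_1$. For each $R>R_1$, the value of $\Lambda_\tau$ is then the same at $R$ and $R_1$ once $\tau$ is small. Finiteness of $R_*$ for $\mu=0$ is shown in (27) below. ∎

We can now compare typical samples with the annealed phase diagram of [6].

**Theorem 2.** *Let $0\le\mu<\mu_{cr}$. Then $R_*>R_{cr}$, and $\Sigma_{tot}>0$ for every $R>R_*$.*

*Proof.* In (4) take $\beta=0$, $w=0$ and a small constant $d$, and let $\tau\to0$. Then $\theta=(a(0)-a(d))/d>\mu^2$. Since $\Phi(s)\le\ln\mu_{cr}-\frac12+s^2/(4\mu_{cr}^2)$,
$$2\Sigma_{tot}\le\ln\frac{\mu_{cr}^2}\theta-1+\frac{\mu^2}{\mu_{cr}^2}+\Big(1-\frac{\mu^2}\theta\Big)\Big(1+\frac{R^2-a(0)/\theta}d\Big).\tag{25}$$
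At $R=R_{cr}$, as $d\to0$, the right side tends to
$$\Big(1-\frac{\mu^2}{\mu_{cr}^2}\Big)\frac{R_{cr}^2f'''(0)}{2f''(0)}<0.$$
For a fixed small $d$ it remains negative at slightly larger $R$. But $\Sigma_{tot}\ge0$ above $R_*$. Hence $R_*>R_{cr}$.

Next, $\Lambda(0,\eta)-\mu_{cr}^2\eta^2/2$ is jointly concave in $(R^2,\eta)$ by (4). Convex duality gives
$$\Sigma(s):=\sup_v\Sigma(v,s)=\Phi(s)+\inf_\eta\{\Lambda(0,\eta)-\eta(s-\mu)\}.$$
Shift $\eta$ by $(s-\mu)/\mu_{cr}^2$. This writes $\Sigma(s)$ as the strictly concave function $\Phi(s)-(s-\mu)^2/(2\mu_{cr}^2)$ plus a jointly concave function of $(R^2,s)$. So $\Sigma_{tot}$ is concave in $R^2$. As it is nonnegative above $R_*$, it suffices to prove positivity at one radius.

Set $\beta=\eta=0$. For an admissible $d\le R^2$ and $y>0$ define
$$Q(y)=\int\min(d,y),\qquad \mathcal A(y)=\tau+a(0)-\int a(\min(d,y)),\qquad \vartheta=\mathcal A/Q.$$
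Then $\vartheta(d_j)=\theta_j$, $\vartheta(0+)=\infty$, $\vartheta>b$, and
$$0\le-\vartheta'=(\vartheta-b)Q'/Q\le(\vartheta-b)/y.\tag{26}$$

For $\mu=0$ the terms containing $w$ are nonnegative, and
$$\mathcal I(\ln\theta)=\int_0^{d_0}(1-Q')(1/Q-b/\mathcal A)\,\mathrm dy.$$
The integrand is nonnegative. Extend the integral to $R^2$ using the first term of (3), and discard $y<1$. This gives
$$2\mathcal P\ge1-\ln\vartheta(1)+\int_1^{R^2}\frac{\mathrm dy}Q-\int_1^\infty\frac{b\,\mathrm dy}{\mathcal A}\ge\ln\frac{Q(1)}{\tau+a(0)}+\frac{\ln R^2-a(1)/b(1)}{Q(1)}.\tag{27}$$
Since $Q(1)\le1$, the right side tends to infinity with $R$, uniformly in $d$ and in small $\tau$. Thus $R_*<\infty$, and $\Sigma_{tot}\ge\Lambda(0,0)+\Phi(0)>0$ for large $R$.

For $\mu>0$ take $R=2R_1$. By (S), the global minimum has $s\ge2\mu_{cr}-o(1)$. So (24) gives $\Sigma(s_0)\ge0$ for some $s_0\ge2\mu_{cr}$. If $\Sigma_{tot}=0$, strict concavity forces $s_0$ to be the only point where $\Sigma$ is finite. Then
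$$2\Lambda(0,0)=-2\Phi(s_0)\le-\ln\mu_{cr}^2-1.\tag{28}$$
We show that this is impossible.

For small $\tau$ the value of $\Lambda_\tau$ is the same at $R_1$ and $2R_1$, while $\mathcal P$ has slope $\kappa_0/2$ in $R^2$. So $\kappa_0\to0$ and $\theta_0\to\mu^2$ along a minimizing sequence.

Put $l=\sqrt\theta$ and $\gamma=\mu/l_0\le1$, and define $\varrho$ by $\int\varrho+[\varrho]=1/l$. Use
$$w^2/b\ge2\gamma w\varrho-\gamma^2b\varrho^2,\qquad m^2/\theta\ge2\gamma m/l-\gamma^2,$$
the second being an equality at $u=0$. By (2) the terms in $w$ cancel, leaving
$$2\mathcal P\ge-C\kappa_0-\ln\theta_0+\gamma^2\Big\{2\mathcal I(\ln l+l_0/l)-\int b\varrho^2\Big\}.$$

For $x>l_0$ let $\zeta(x)$ be the length of the set $\{l<x\}$, and let $\bar b(x)$ be the average of $b(d)$ over it. If $x^2=\vartheta(y)$, then $\bar b(x)\le b(y)\le x^2$. Also $\varrho(u)=\int_{l(u)}^\infty\mathrm dx/(x^2\zeta(x))$. Therefore
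$$\int b\varrho^2=2\int_{l_0}^\infty\frac{\bar b(x)}{x^2}\Big(\frac1x+\int_x^\infty\frac{\zeta(x')^{-1}-1}{x'^2}\mathrm dx'\Big)\mathrm dx\le\int_0^{d_0}b\,\mathrm d(1/\vartheta)+2\mathcal I(\ln l+l_0/l).$$
Since $\int_0^{1/\mu^2}\min(\mu_{cr}^2,1/t)\,\mathrm dt=1+\ln(\mu_{cr}^2/\mu^2)$, we conclude that
$$2\mathcal P\ge-\ln\mu_{cr}^2-1+\int_0^{d_0}\big(\min(\mu_{cr}^2,\vartheta)-b\big)\,\mathrm d(1/\vartheta)-o(1).$$

The integrand is nonnegative. The range $\vartheta\le(\mu^2+\mu_{cr}^2)/2$ has $\mathrm d(1/\vartheta)$-measure bounded below. On the part of it where $\vartheta-b\le\delta\le\mu^2/2$, the variable $y$ lies in a fixed compact subset of $(0,\infty)$. By (26), that part has measure at most $C\delta$. Choosing $\delta$ small bounds the integral below by a positive constant independent of $\tau$. This contradicts (28). ∎

Thus for every $\mu<\mu_{cr}$ there is an interval $R_{cr}<R<R_*$ in which the mean number of stationary points is exponentially large, although a typical box contains none. This interval lies inside the glass phase of [7], and the ground state there sits on the wall of the box. The correspondence observed in [6] holds for typical samples in sufficiently large boxes, but fails near $R_{cr}$.

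Theorem 1 also applies to the formula of [12]. Take constant $d$ and $w$ with $a(0)-a(d)=\mu^2d$, let $\tau\to0$, and minimize over $w$ and $\eta$. This bounds $\Sigma(s)$ above by its annealed value at $R=\infty$ minus
$$\frac{b(d)}{2(b(0)-b(d))}\Big(\frac{\mu_{cr}}\mu+\frac{\mu-s}{\mu_{cr}}\Big)^2,$$
which is the gradient case of their Eq. (18). Their expression is therefore a rigorous upper bound for every covariance considered here. We do not determine for which $f$ constant paths are optimal.

Two other questions remain open. One is the behaviour at $R=R_*$. The other concerns minima. For $R>R_*$, Theorem 1 and (S) show that the complexity of points of index at most $\epsilon N$ tends to $\sup_{s\ge2\mu_{cr}}\Sigma^+$ as $\epsilon\to0$. For index exactly zero this is only an upper bound, because we do not control isolated eigenvalues of the Hessian.

Free energies of non-convex models have recently been identified for Gaussian multi-species and vector spin glasses [21] and for the spherical perceptron [22]. Those theorems do not directly cover the Proposition, whose Hamiltonian is quadratic in the correlated components of a gradient, and they are not used here.

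**References**

[1] E. Subag, *Ann. Probab.* **45**, 3385 (2017).

[2] D. Belius and M. A. Schmidt, *Complexity of local maxima of given radial derivative for mixed p-spin Hamiltonians*, preprint (2022).

[3] V. Ros, G. Ben Arous, G. Biroli and C. Cammarota, *Phys. Rev. X* **9**, 011003 (2019).

[4] J. Kent-Dobias and J. Kurchan, arXiv:2207.06161.

[5] Y. V. Fyodorov, *Phys. Rev. Lett.* **92**, 240601 (2004).

[6] Y. V. Fyodorov, H.-J. Sommers and I. Williams, arXiv:cond-mat/0611585.

[7] Y. V. Fyodorov and H.-J. Sommers, *Nucl. Phys. B* **764**, 128 (2007).

[8] A. J. Bray and D. S. Dean, arXiv:cond-mat/0611023.

[9] Y. V. Fyodorov and I. Williams, arXiv:cond-mat/0702601.

[10] A. Auffinger and Q. Zeng, *Comm. Math. Phys.* **402**, 951 (2023), and arXiv:2206.13834.

[11] G. Ben Arous, P. Bourgade and B. McKenna, *Landscape complexity beyond invariance and the elastic manifold*, *Comm. Pure Appl. Math.* **77** (2024).

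[12] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, arXiv:2611.08324.

[13] D. Panchenko, *Free energy in the mixed p-spin models with vector spins*, *Ann. Probab.* **46**, 865 (2018), Section 5; *Free energy in the Potts spin glass*, *ibid.*, 829.

[14] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013), Chapters 1–3.

[15] J.-C. Mourrat, *Probab. Math. Phys.* **2**, 281 (2021); *Ann. Inst. H. Poincaré Probab. Statist.* **59**, 1143 (2023).

[16] M. Aizenman, R. Sims and S. L. Starr, *Phys. Rev. B* **68**, 214403 (2003).

[17] M. Mézard and G. Parisi, *J. Phys. I France* **1**, 809 (1991).

[18] A. M. Frieze, *Discrete Math.* **81**, 171 (1990).

[19] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, arXiv:1509.01799, Theorem 1.

[20] B. Huang and M. Sellke, arXiv:2308.09677.

[21] H.-B. Chen and J.-C. Mourrat, arXiv:2609.32710; J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, arXiv:2610.18744.

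[22] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026), github.com/openai/math.
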